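# Evolving Every Convex Loss with any Generating Set: the Inverse-Cube Law of Mutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock and Nielsen showed that mutations drawn from any generating set evolve a vector space in Valiant's model, provided the loss is smooth and strongly convex and the distribution is well conditioned. We determine what is needed without these assumptions. The answer is a law on the *size* of mutations. If most mutations are too small for selection to see, and the others have density proportional to $s^{-3}$, then any generating set evolves every Lipschitz convex loss, under every distribution, in polynomial time. Evolution is agnostic, stays near the optimum for exponentially long, tolerates drift, and needs only one example per generation. The law is also necessary. For nearly neutral mutators with a fixed number of at least four generators, the best achievable accuracy equals, up to constant factors, the distance to the inverse-cube law.

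**keywords**: evolvability, generating set, nonsmooth convex optimization, neutral mutation.

## 1 Introduction

How large should a mutation be? In the model of L. Valiant (2009), selection only reports whether a mutant is beneficial, neutral or deleterious relative to a tolerance. General positive results compensate for this coarse signal with a mutator that runs an optimization algorithm and stores its state in the genome. Nock and Nielsen (2017) proposed a more frugal picture: fix any generating set, add small multiples of its vectors blindly, and let selection do the rest.

Their analysis needs a smooth, strongly convex loss, and their bounds grow with the condition number of the distribution. The difficulty beyond that setting is real. At a kink of a convex loss, every generator may point uphill in both directions, however far away the optimum is. We shall see that their mutator can then drive the loss to infinity. A blind mutator has to make progress through slightly harmful mutations, and the net effect of these depends on the distribution of their sizes.

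> **Summary of results.** Any generating set evolves every Lipschitz convex loss, under every distribution, if magnitudes follow an inverse-cube law on a nearly neutral background (Theorems 1 and 3). A nearly neutral mutator whose law is at distance $\delta$ from this one cannot reach an accuracy better than $\Omega(\delta)$ (Theorem 4). No choice of a generating set of subquadratic size allows a different tail (Theorem 5).

The exponent has a short explanation. On a slope $x$, with tolerance $1$, selection sees the mutations of size $s\ge 1/|x|$. If sizes have density $\pi$, the mean displacement is proportional to $\int_{1/|x|}^\infty s\,\pi(s)\,ds$. This is linear in $|x|$ exactly when $\pi(s)\propto s^{-3}$. The work lies in handling kinks, where there is no slope, and in showing that every nonlinearity can be exploited.

§2 reviews related work and §3 gives the model. §4 establishes evolvability, and §5 adds stability and drift. §6 gives the converses, §7 a toy example and §8 a discussion. The longer proofs are in the Appendix.

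## 2 Related work and comparison

| | (A) | (B) | (C) | here |
|---|:-:|:-:|:-:|:-:|
| Nonsmooth convex losses | ✓ | | | ✓ |
| Bounds free of condition numbers | ✓ | ✓ | | ✓ |
| Mutations independent of the organism | | ✓ | ✓ | ✓ |
| Any finite generating set | | | ✓ | ✓ |
| Proved for every sample size | | | | ✓ |
| Matching converse | | | | ✓ |

*Table 1. (A) and (B) are the two algorithms of P. Valiant (2014). (C) is Nock and Nielsen (2017).*

The closest work besides (C) is that of P. Valiant (2014). His first algorithm handles all convex losses by simulating an optimizer inside the representation, and Lee and Valiant (2016) extend this approach to all power losses. His second uses isotropic noise with log-uniform magnitudes and is analysed for the quadratic loss. He asks whether a natural mutator can handle more general losses. Feldman (2011) and Angelino and Kanade (2014) give simple mutators under assumptions on the margin, the loss or the distribution. Kanade et al. (2010) introduced drift.

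In optimization terms, our process is a lazy form of threshold accepting (Dueck and Scheuer, 1990). Search along a fixed generating set is known to stall at kinks (Kolda et al., 2003), and the usual remedy is a dense set of directions (Audet and Dennis, 2006). A Metropolis walk on a grid does minimize convex functions (Applegate and Kannan, 1991), but it needs accurate evaluations and an acceptance probability tuned to the change in loss. Here the selection rule and its tolerance are fixed, and the chain is not reversible.

Several ingredients have precedents. Whitelam et al. (2021) relate small Gaussian mutations to gradient flows on smooth losses. Randomized comparisons give unbiased gradients in Chen et al. (2018) and Yu et al. (2026). Heavy-tailed mutations are used to cross fitness valleys (Doerr et al., 2017). Particular nonlinear gradient methods are known to fail on nonsmooth convex functions (Karimireddy et al., 2019; Parshakova et al., 2026), and our counterexamples build on that phenomenon. We know of no earlier result on the sufficiency or the necessity of the inverse-cube law.

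## 3 Evolvability model

**Representations —** Let $\mathcal B=\{b_1,\dots,b_N\}$ be any family of functions $\mathcal X\to\mathbb R^d$, possibly redundant. An organism is $f_w=f_0+\sum_i w_ib_i$, and it is *viable* if $w\in Q=[-1,1]^N$. This bound plays the role of Nock and Nielsen's evolvability horizon. Any other bound is obtained by rescaling $\mathcal B$.

**Performances —** A condition $z=(x,y)$ is drawn from an arbitrary distribution and gives the loss $F_z(w)=\ell(f_w(x),y)$. Let $F=\mathbb E F_z$, assumed finite, and $F^*=\min_Q F$. Our one structural assumption is:

**(CL)** Each $F_z$ is convex on $\mathbb R^N$ and $1$-Lipschitz in each coordinate.

The constant $1$ is a normalization: if $\ell$ is $L$-Lipschitz and $\|b_i(x)\|\le R$, divide the loss by $LR$. A loss that is Lipschitz only on $Q$, such as the square loss on bounded data, is extended by $w\mapsto\min_{q\in Q}F_z(q)+\|w-q\|_1$. Nothing is assumed about how $y$ depends on $x$, so all our results are agnostic.

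**Selection —** Valiant's definition allows a random neighborhood. Ours consists of the parent and one mutant. As in Nock and Nielsen, both are scored on the same fresh sample of $m$ conditions, and ties within a class are broken uniformly. We allow any $m\in\{1,2,\dots,\infty\}$, where $\infty$ means exact evaluation. Let $t>0$ be the tolerance. A mutant that changes the empirical loss $\hat F$ by $t\Delta$ replaces its parent with probability
$$A(\Delta)=\begin{cases}1&\Delta\le-1\quad\text{(beneficial)},\\ 1/2&|\Delta|<1\quad\text{(neutral)},\\ 0&\Delta\ge1\quad\text{(deleterious)}.\end{cases}$$

> **Algorithm 1.** Input: $w_0\in Q$, a tolerance $t$, and a law for the magnitude $S>0$. For $k=0,1,\dots$:
>
> 1. Draw $i\in\{1,\dots,N\}$ and $\sigma\in\{\pm1\}$ uniformly, and draw $S$. Let $w'=w_k+\sigma tSe_i$.
> 2. Draw a fresh sample. If $w'$ is viable, set $w_{k+1}=w'$ with probability $A\big((\hat F(w')-\hat F(w_k))/t\big)$.
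> 3. Otherwise set $w_{k+1}=w_k$.

**Magnitudes —** By (CL), a mutation with $S<1$ is always neutral. We call it *silent*, and we call the others *visible*.

**Definition 1.** Let $a=\mathbb E[S;\,S\ge1]$, assumed positive and finite. The *response* and the *defect* of the law of $S$ are
$$H(x)=\frac{\operatorname{sgn}(x)}{a}\,\mathbb E[S;\ S|x|\ge1],\qquad \delta=\sup_{|x|\le1}|H(x)-x|.$$
If $S\le K$ and $v=\mathbb E[S^2;\,S<1]>0$, the *selection ratio* and the *temperature* are
$$\iota=Ka/v,\qquad \tau=tv/a.$$

The defect is a Kolmogorov distance between size-biased laws. It vanishes if and only if $S$ has density $as^{-3}$ on $[1,\infty)$. We call a mutator *nearly neutral* when $\iota$ is small.

## 4 Evolvability of every convex loss

The inverse-cube law has a convenient finite version.

**Definition 2.** The *harmonic mutator* with parameters $K\in\mathbb N$ and $p\le1/2$ takes $S=1/2$ with probability $1-p$. For $j=1,\dots,K$, it takes $S=K/j$ with probability $2pj/(K(K+1))$.

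Its response is $H(x)=\lfloor Kx\rfloor/K$ on $[0,1]$. Hence
$$\delta=1/K,\qquad p\le a\le2p,\qquad \iota\le16Kp,\qquad \tau\le t/(4p).\tag{1}$$

**Theorem 1 (concise statement).** *Let $\epsilon,\xi\in(0,1]$. Use the harmonic mutator with*
$$K=\lceil 8N/\epsilon\rceil,\qquad p=\Theta(\epsilon^2N^{-7/2}),\qquad t=\Theta\big(p\epsilon^2/(N^2\log(3/\xi))\big),$$
*for suitable absolute constants. There is $T=O(N^{11}\epsilon^{-7}\log(3/\xi))$ such that, for every generating set, loss and distribution satisfying (CL), every sample size and every $w_0\in Q$,*
$$\Pr[F(w_k)>F^*+\epsilon]\le\xi\qquad\text{for all }k\ge T.$$

The most common setting is much faster and needs no silent mutations. It includes the hinge, absolute, quantile and logistic losses.

**Theorem 2 (scalar outputs).** *Let $d=m=1$, let $\ell(\cdot,y)$ be convex and $1$-Lipschitz, and let $|b_i(x)|\le1$. Give $S$ the density $2s^{-3}$ on $[1,\infty)$. For $T\ge2N$ and $t=\sqrt{N/T}$,*
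$$\mathbb EF(w_T)-F^*=O\big(N^{3/2}T^{-1/2}\log^2T\big).$$

(Proof in Appendix C.) Thus $\tilde O(N^3/\epsilon^2)$ conditions suffice *in total*, whereas Nock and Nielsen use $\tilde O(\epsilon^{-2})$ conditions in each of $\tilde O(\epsilon^{-2})$ generations. The exponent of $\epsilon$ is optimal, since a linear loss can encode the bias of a coin.

We now give the three steps behind Theorem 1. Write $\Delta_i(s)=(\hat F(w+tse_i)-\hat F(w))/t$. If viability is ignored, the mean displacement in one generation is $-\eta u(w)$, where
$$\eta=\frac{ta}{2N},\qquad u_i(w)=\frac1a\,\mathbb E\Big[S\big(A(\Delta_i(-S))-A(\Delta_i(S))\big)\Big].$$
Since $A(-y)-A(y)=\operatorname{sgn}(y)\mathbf 1_{|y|\ge1}$, a loss with constant slope $x$ along $e_i$ gives $u_i=H(x)$.

Assume $S\le K$ and put $\rho=2tK$. We measure how much a convex function $G$ bends near $w$ by
$$\kappa_i^G(w)=\frac{G(w+\rho e_i)+G(w-\rho e_i)-2G(w)}{\rho},\qquad \kappa^G=\sum_i\kappa^G_i.$$
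The first step shows that selection follows a subgradient, except near kinks.

**Lemma 1.** *For every $g\in\partial F(w)$, we have $|u_i(w)-g_i|\le\delta+\kappa_i^F(w)$. Also $|u_i(w)|\le1$.*

*Proof.* Fix the sample. Let $x_-\le x_+$ be the slopes of the chords of $\hat F$ from $w-\rho e_i$ to $w$ and from $w$ to $w+\rho e_i$. By convexity, $\Delta_i(s)/s\in[x_-,x_+]\subseteq[-1,1]$ for $0<|s|\le K$. Since $A$ is nonincreasing,
$$\mathbb Ex_--\delta\le\mathbb EH(x_-)\le u_i\le\mathbb EH(x_+)\le\mathbb Ex_++\delta.$$
The numbers $\mathbb Ex_\pm$ are the corresponding chord slopes of $F$. They enclose $g_i$ and differ by $\kappa_i^F(w)$. ∎

Selection pulls the organism towards the kinks, exactly where Lemma 1 is uninformative. The second step shows that silent mutations pay for the time spent there. It is a discrete form of the Itô–Tanaka argument.

**Lemma 2.** *Let $G$ be convex and $1$-Lipschitz in each coordinate. Define $\chi(w)=\sum_i\mathbb E\,G(w+Ye_i)$, where $Y$ has density $(2\rho-|y|)_+/(4\rho^2)$. Then $\chi$ is convex and $N$-Lipschitz in each coordinate, and for $|h|\le\rho$,*
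$$\chi(w+he_i)+\chi(w-he_i)-2\chi(w)\ge\frac{h^2}{4\rho}\,\kappa_i^G(w).$$

*Proof.* Every summand is convex and $1$-Lipschitz in each coordinate, so it suffices to prove the inequality for the $i$-th summand. Let $\omega$ be the second derivative of $s\mapsto G(w+se_i)$, a nonnegative measure. At $w+ye_i$ with $|y|\le\rho$, the second derivative of that summand along $e_i$ is
$$\frac1{4\rho^2}\int(2\rho-|s-y|)_+\,d\omega(s)\ \ge\ \frac1{4\rho^2}\int(\rho-|s|)_+\,d\omega(s)=\frac{\kappa_i^G(w)}{4\rho}.$$
Integrate twice. ∎

The third step combines the two. We state it for arbitrary attracting sets because it also proves the converse. Let $c_0=1/4000$. Distances are Euclidean.

**Lemma 3.** *Let $0<\gamma\le r\le1$, $\iota\le c_0\gamma/N^2$ and $\tau\le c_0\gamma r/N$. For each generation $k$, let $C_k\subseteq Q$ be nonempty, closed and convex, and let $G_k$ be as in Lemma 2. Assume:*

*(i) For $w\in Q\setminus C_k$, let $n$ be the unit vector from the projection of $w$ on $C_k$ to $w$. Then, in generation $k$, $\langle u(w),n\rangle\ge\gamma-6\kappa^{G_k}(w)$.*

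*(ii) Both $\sup_{2Q}|G_{k+1}-G_k|$ and the Hausdorff distance between $C_k$ and $C_{k+1}$ are at most $c_0\eta\gamma$.*

*Then, for every $k\ge12\sqrt N/(\eta\gamma)$,*
$$\Pr[\operatorname{dist}(w_k,C_k)\ge4r]\le3\exp\big(-\gamma r/(408N\tau)\big).$$

(Proof in Appendix A.)

## 5 Stable evolvability with drift

We now let the target, the loss and the distribution all change over time. Generation $k$ uses the $k$-th problem of a fixed sequence satisfying (CL), with expected loss $F_k$ and optimum $F_k^*$.

**Theorem 3 (complete statement).** *There is an absolute constant $c>0$ with the following property. Let $\epsilon\in(0,1]$, and take any bounded magnitude law and any tolerance with*
$$\delta\le\frac{\epsilon}{8N},\qquad \iota\le\frac{c\,\epsilon}{N^{5/2}},\qquad \tau\le\frac{c\,\epsilon^2}{N^2}.$$
*Suppose $\sup_{2Q}|F_{k+1}-F_k|\le c\,ta\epsilon^2/N^2$ for all $k$. Then, for every sample size, every $w_0\in Q$ and every $k\ge192N^2/(ta\epsilon)$,*
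$$\Pr[F_k(w_k)>F_k^*+\epsilon]\le3\exp\big(-c\,\epsilon^2/(N^2\tau)\big).$$

(Proof in Appendix B.) Theorem 1 follows by substituting (1).

Taking $\xi=e^{-2n}$ in Theorem 1 shows that $e^n$ consecutive generations are all $\epsilon$-optimal with probability at least $1-e^{-n}$. Exponentially long stability therefore costs only a factor $O(n)$ in $T$.

## 6 Necessity of the inverse-cube law

In this section the generators are constant functions, that is, vectors. The first converse uses a single condition, so sampling error plays no role in it.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal B$ be any basis of $\mathbb R^N$ with $N\ge4$. Take any bounded magnitude law with $\iota\le c\delta$. For every tolerance $t$ and every $w_0\in Q$, some piecewise linear loss on a single condition satisfies (CL) and*
$$\limsup_{k\to\infty}\ \mathbb EF(w_k)-F^*\ge c\,\delta.$$

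(Proof in Appendix D.) This also rules out evolvability at a fixed time $T$. By the Markov property, success at time $T$ from every start implies success at all later times.

For fixed $N\ge4$ and $\iota$ at most a small multiple of $\delta$, Theorems 3 and 4 together give
$$\inf_{t>0}\ \sup_{\text{(CL) problems}}\ \limsup_{k\to\infty}\ \big(\mathbb EF(w_k)-F^*\big)=\Theta(\delta).$$
A law with $J$ visible magnitudes has a response with at most $J+1$ values on $[0,1]$, so $\delta\ge1/(2J+2)$. Nearly neutral mutators therefore need $\Omega(1/\epsilon)$ distinct magnitudes, and the harmonic mutator attains this order.

Could a well-chosen redundant generating set allow another law? It would have to be large.

**Theorem 5.** *Let $d\ge3$. Let $\mathcal B$ be any generating set of $\mathbb R^d$ consisting of $N<d(d+1)/2$ pairwise non-parallel vectors of norm at most $1$, and let every organism be viable. Let $\nu$ be an atomless law on $[1,\infty)$ with finite mean and unbounded support. Take $S=1/2$ with probability $1-p$ and $S\sim\nu$ otherwise.*

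*Unless $\nu$ has a density proportional to $s^{-3}$ on some half-line $[s_0,\infty)$, there is a hinge loss*
$$F(f)=\max\Big\{0,\ 1+\max_{j}\langle g_j,f\rangle\Big\},\qquad\|g_j\|<1,\quad\min F=0,$$
*with the following property for all small enough $p$. Starting from $f=0$, the probability that the loss stays at least $1/2$ forever and tends to infinity goes to $1$ as $t\to0$.*

(Proof in Appendix E.) The size bound is where the obstruction ends for $d=3$. On the six diagonals of the icosahedron, the density $4s^{-5}$ gives a mean displacement parallel to the gradient.

Two obstructions hold with no neutrality hypothesis at all.

**Proposition 6.** *Take any magnitude law with $0<a<\infty$ and any basis of $\mathbb R^N$. As $t\to0$, the long-run average of $\mathbb EF(w_k)-F^*$ is at least:*

*(a) $\delta/6-o(1)$ for some linear loss, if $m=1$;*

*(b) $2-o(1)$ for some loss on a single condition, if $N\ge4$ and $H(2/N)<H(1/2)/(2N)$.*

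(Proof in Appendix F.) By (a), a law that works for every sample size at all small tolerances must be close to inverse-cube. By (b), substantially lighter tails fail even under exact evaluation.

## 7 A toy example

Take the standard basis of $\mathbb R^3$, start at $0$, and let
$$F(w)=\max\Big\{0,\ 1+\max_iw_i-\tfrac14(w_1+w_2+w_3)\Big\}.$$
This loss vanishes at $(-4,-4,-4)$. Run Nock and Nielsen's algorithm with magnitude $\alpha$. It examines all six mutants and makes a random move when all of them are deleterious.

Suppose $t\le\alpha/4$. On the diagonal every mutant is deleterious, so a move is forced. A downward move is undone at once. After an upward move, with probability $2/3$ the other two coordinates follow. Each excursion thus raises the loss by $\alpha/4$ with probability $1/3$ and never lowers it. The loss tends to infinity.

Suppose $t>\alpha/4$, and use the loss $F/3$. Every mutant is neutral, so the walk is symmetric. At any given time the loss is at least $1/3$ with probability at least $1/2$.

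So no tuning of that algorithm handles both losses. This is consistent with their theorem, which assumes smoothness.

## 8 Discussion and conclusion

**Neutrality —** Away from kinks, silent mutations only add noise. Near a kink they keep the organism where slopes are meaningful. The price is monotonicity, and it is unavoidable: on the diagonal of §7, every move along a generator increases the loss.

**Lande's equation —** The proof of Theorem 5 first shows that the mean response to a gradient $g$ must be parallel to $\Gamma g$ for one positive definite matrix $\Gamma$. This is the form of the response equation of quantitative genetics (Lande, 1979). Isotropic mutations satisfy it by symmetry. A small generating set can satisfy it only through an inverse-cube tail.

**What remains open —** We have not optimized the exponents in Theorem 1. Under exact evaluation, our converses do not cover heavier tails outside the nearly neutral regime. We also do not know whether silent mutations are necessary for general convex losses.

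# Appendix

Throughout, $h=\sigma tS$ denotes the proposed displacement.

## A Proof of Lemma 3

We correct a distance function by the function $\chi$ of Lemma 2, and then use the exponential drift method of Hajek (1982). The definitions give
$$tK=\tau\iota\le\tfrac14,\qquad t^2v=2N\eta\tau,\qquad \mathbb Eh^2\le t^2(v+Ka)\le2t^2v.$$
Subtract constants so that $G_k(0)=0$. This at most doubles $\sup_{2Q}|G_{k+1}-G_k|$. Dropping the index $k$, let $D(w)=\operatorname{dist}(w,C)$, let $P$ be the projection of $w$ on $C$, and define
$$U=\sqrt{D^2+r^2},\qquad \zeta(w)=N\|w\|^2-\chi(w),\qquad \Phi=U+\lambda\zeta,\qquad\lambda=96\iota.$$
On $Q$ we have $|\zeta|\le3N^2$, so $|\Phi-U|\le r/2$. On $\frac32Q$, the function $\zeta$ is $4N$-Lipschitz in each coordinate. Also $4\lambda N\le1$.

**Step 1: the drift, ignoring viability.** The function $U$ is convex, with $\nabla U=(w-P)/U$. From $D(w+he_i)\le\|w+he_i-P\|$ we get
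$$U(w+he_i)\le U(w)+h\,\partial_iU(w)+h^2/(2r).$$
By (i), the mean increment of $U$ is at most
$$-\eta\gamma D/U+6\eta\kappa^G+t^2v/r.$$

Silent moves are accepted with probability $1/2$ in both directions. By Lemma 2, their contribution to the mean increment of $\lambda\zeta$ is at most
$$\frac{\lambda Nt^2v}2-\frac{\lambda tv}{32NK}\,\kappa^G\ \le\ \frac{t^2v}r-6\eta\kappa^G.$$
Visible moves contribute at most $4\lambda Nta=8\lambda N^2\eta$. The terms in $\kappa^G$ cancel.

**Step 2: viability.** Consider a move with $w_i+h>1$. The case $w_i+h<-1$ is symmetric. Since $w_i-P_i\ge w_i-1>-h$, convexity shows that the move changes $U$ by at least $-h^2/r$. It does not decrease $\zeta$, because the coordinate stays above $1/2$, where $\partial_i\zeta\ge0$. Suppressing all such moves therefore adds at most $2t^2v/r$ to the mean increment of $\Phi$.

**Step 3: moments.** Let $X=\Phi_{k+1}(w_{k+1})-\Phi_k(w_k)$, and condition on $w_k$. By (ii), $|\Phi_{k+1}-\Phi_k|\le2c_0\eta\gamma$ on $Q$. The error terms sum to
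$$4t^2v/r+8\lambda N^2\eta+2c_0\eta\gamma\le(8+768+2)c_0\eta\gamma\le\eta\gamma/4.$$
Hence $\mathbb EX\le\eta\gamma(1/4-D/U)$.

Moreover $|X|\le2|h|+\eta\le3tK$. Since $\eta^2\le\mathbb Eh^2/4$, we have $\mathbb EX^2\le17t^2v=34N\eta\tau$.

**Step 4: concentration.** Put $\beta=\gamma/(408N\tau)$ and $\theta=\beta\eta\gamma/3$. Then $|\beta X|\le1$ and $\theta\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb Ee^{\beta X}\le1+\beta\eta\gamma\,(1/3-D/U).$$
If $D\ge r$, then $D/U\ge2/3$ and this is at most $1-\theta$. If $D<r$, it is at most $1+\theta$, and $\Phi_k(w_k)\le2r$. So $M_k=\mathbb Ee^{\beta\Phi_k(w_k)}$ satisfies
$$M_{k+1}\le(1-\theta)M_k+2\theta e^{2\beta r}.$$
As $\Phi_0\le4\sqrt N$, we obtain $M_k\le e^{4\beta\sqrt N-\theta k}+2e^{2\beta r}\le3e^{2\beta r}$ for $k\ge12\sqrt N/(\eta\gamma)$. Finally, $D\ge4r$ implies $\Phi\ge3r$, and Markov's inequality gives the claim. ∎

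## B Proof of Theorem 3

We apply Lemma 3 with
$$\gamma=r=\frac{\epsilon}{8\sqrt N},\qquad G_k=F_k,\qquad C_k=\{w\in Q:F_k(w)\le F_k^*+\epsilon/2\}.$$
Let $w\in Q$ have excess loss $E=F_k(w)-F_k^*>\epsilon/2$. Moving a fraction $(E-\epsilon/2)/E$ of the way to a minimizer reaches $C_k$. Since $Q$ has diameter $2\sqrt N$,
$$\operatorname{dist}(w,C_k)\le\frac{E-\epsilon/2}{2\gamma}.\tag2$$

Let $P$ be the projection of $w$ on $C_k$, and let $g\in\partial F_k(w)$. Then
$$\langle g,w-P\rangle\ge F_k(w)-F_k(P)\ge E-\epsilon/2,$$
so $\langle g,n\rangle\ge2\gamma$ by (2). Lemma 1 now gives
$$\langle u,n\rangle\ge2\gamma-\sqrt N\delta-\kappa^{F_k}\ge\gamma-\kappa^{F_k},$$
which implies (i).

Suppose consecutive losses differ by at most $\omega$ on $2Q$. By (2), consecutive sets $C_k$ are within Hausdorff distance $\omega/\gamma$. So (ii) holds when $\omega\le c_0\eta\gamma^2=c_0ta\epsilon^2/(128N^2)$.

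For small $c$, the hypotheses on $\iota$ and $\tau$ imply those of Lemma 3. The time threshold is $12\sqrt N/(\eta\gamma)=192N^2/(ta\epsilon)$. Since $F_k$ is $\sqrt N$-Lipschitz, $\operatorname{dist}(w_k,C_k)<4r$ implies $F_k(w_k)\le F_k^*+\epsilon$. ∎

## C Proof of Theorem 2

**A distance inequality.** For any magnitude law with finite mean and any $q\in Q$,
$$\mathbb E\big[\|w_{k+1}-q\|^2\mid w_k=w\big]\le\|w-q\|^2-2\eta\langle u(w),w-q\rangle+2\,\mathbb E\min(h^2,2|h|).\tag3$$
To see this, consider a move that selection would accept. If it is viable, then $|h|\le2$ and the increment is $2h(w_i-q_i)+h^2$. If it is not viable, the increment is $0$ and $h(w_i-q_i)\ge-\min(h^2,2|h|)$. In both cases the increment is at most $2h(w_i-q_i)+2\min(h^2,2|h|)$. The same argument applies to a single coordinate.

For the density $2s^{-3}$ we have $a=2$, $\eta=t/N$ and $\mathbb E\min(h^2,2|h|)=2t^2\log(2e/t)$.

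**Selection gives an approximate subgradient, even at kinks.** Fix $w$ and the condition $(x,y)$. The function
$$D(s)=\big(\ell(f_w(x)+ts,y)-\ell(f_w(x),y)\big)/t$$
is convex and $1$-Lipschitz, with $D(0)=0$. Set
$$\psi=\int_0^\infty\big[A(D(-s))-A(D(s))\big]\frac{ds}{s^2}.$$
The bracket vanishes for $s<1$. Since $\Delta_i(s)=D(sb_i(x))$ and $|b_i(x)|\le1$, a change of variable gives $u_i=\mathbb E[\psi\,b_i(x)]$.

We claim that $D(s_0)\ge\psi s_0-1$ for all real $s_0$. By symmetry, take $s_0>0$, and let $\mu=D(s_0)/s_0$. Convexity gives $D(-s)\ge-\mu s$ for all $s>0$, and $D(s)\le\mu s$ for $0<s\le s_0$. The bracket is therefore at most $A(-\mu s)-A(\mu s)+\mathbf 1_{s>s_0}$. Integrating gives $\psi\le\mu+1/s_0$, as claimed.

Take $s_0=(f_q(x)-f_w(x))/t$ and average over the condition:
$$\langle u(w),w-q\rangle\ge F(w)-F(q)-t.$$
Let $\varepsilon_t=t+2Nt\log(2e/t)$. By (3), the mean increment of $\|w_k-q\|^2$ is at most $-2\eta\,(F(w_k)-F(q)-\varepsilon_t)$.

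**The last generation.** We follow Shamir and Zhang (2013). Let $V_j$ be the average of $\mathbb EF(w_k)$ over $T-j\le k\le T$. Summing the increments with $q$ a minimizer gives $V_T\le F^*+\varepsilon_t+2N^2/(tT)$.

Summing from time $T-j$ with $q=w_{T-j}$ gives $V_j\le\mathbb EF(w_{T-j})+\varepsilon_t$. Hence
$$jV_{j-1}=(j+1)V_j-\mathbb EF(w_{T-j})\le jV_j+\varepsilon_t.$$
It follows that $\mathbb EF(w_T)=V_0\le F^*+2N^2/(tT)+(2+\log T)\varepsilon_t$. Substitute $t=\sqrt{N/T}$. ∎

## D Proof of Theorem 4

Our losses depend only on the first four coefficients. These evolve as the process with $N=4$, slowed down by independent idle steps. So we may assume $N=4$.

**A misleading gradient.** There is $g\in[-1,1]^4$ with
$$\sum_ig_i=\delta/3,\qquad\sum_iH(g_i)\le-\delta/3.\tag4$$
Indeed, $E(x)=H(x)-x$ is odd and vanishes at $0$ and $\pm1$. Pick $x\in[-1,1]$ with $E(x)\ge5\delta/6$. Then $x\le1-5\delta/6$, so $2x+\delta/3\in[-2,2]$. Choose $j\in\{-1,0,1\}$ such that $y=2x+j+\delta/3$ lies in $[-1,1]$, and let $g=(-x,-x,-j,y)$. Then
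$$\sum_iH(g_i)=\delta/3-2E(x)+E(y)\le-\delta/3.$$

**Case 1: $\tau\le c_0\delta/192$.** Let $F(w)=\max_\pi\sum_ig_{\pi(i)}w_i$, where $\pi$ ranges over permutations. Averaging over $\pi$ gives $F(w)\ge\delta\bar w/3$, where $\bar w$ is the mean coordinate. Hence $F^*=F(-\mathbf 1)=-\delta/3$. We show that evolution goes to the opposite corner $\mathbf 1$.

Given $w$, choose $\pi$ so that $(g_{\pi(i)})$ is ordered like $(w_i)$, and put $u^\circ_i=H(g_{\pi(i)})$. Since $H$ is nondecreasing, Chebyshev's sum inequality and (4) give
$$\langle u^\circ,w-\mathbf 1\rangle\ge(\bar w-1)\sum_iu_i^\circ\ge\frac\delta{12}\|w-\mathbf 1\|_1\ge\frac\delta{12}\|w-\mathbf 1\|.$$

Let $G(w)=\frac13\sum_{i<j}|w_i-w_j|$. If no other coordinate is within $tK$ of $w_i$, then $F$ has constant slope $g_{\pi(i)}$ over all moves along $e_i$, so $u_i=u_i^\circ$. Otherwise $\kappa_i^G(w)\ge1/3$. In both cases $|u_i-u_i^\circ|\le6\kappa_i^G(w)$.

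If $\iota\le c_0\delta/192$, Lemma 3 therefore applies with $C_k=\{\mathbf 1\}$, $G_k=G$, $\gamma=\delta/12$ and $r=1/4$. For all large $k$, it gives $\|w_k-\mathbf 1\|<1$ with probability at least $1/2$. On that event $\bar w_k>0$, so the excess loss is at least $\delta/3$.

**Case 2: $\tau>c_0\delta/192$ and $t\le1$.** Here the noise is too strong. Let $F(w)=w_1$, with excess loss $y=1+w_1\in[0,2]$. Let $\psi(y)=3y^2-y^3$, so that $\psi'(y)=3y(2-y)$.

For $0<s<1$, sum the increments of $\psi$ over the viable moves among $y\pm s$.

- If both are viable, the sum is $s^2(6-6y)$.
- If only $y+s$ is viable, it is at least $s^2(2-3y)$.
- If only $y-s$ is viable, then $2-y<s$, and it is at least $s^2(3-6y)$.

So the sum is always at least $s^2(2-6y)$. A visible move lowers $\psi$ only if it goes down, and then by at most $6y|h|$. The mean increment of $\psi$ is therefore at least
$$\frac{t^2v}{4N}(2-6y)-6\eta y=\eta\big(\tau-(3\tau+6)y\big).$$
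Since $\psi$ is bounded, $\limsup_k\mathbb Ey_k\ge\tau/(3\tau+6)=\Omega(\delta)$.

**Case 3: $t>1$.** For both losses $\pm w_1/2$, every viable mutant is neutral, so the two processes have the same law. The two excess losses sum to $1$. One of them thus has limit superior at least $1/2$ in expectation. ∎

## E Proof of Theorem 5

Let $H$ be the response of $\nu$. It agrees with that of $S$ on $[-1,1]$. It is odd, nondecreasing, continuous and positive on $(0,\infty)$. Put
$$\varphi(x)=\int_0^xH,\qquad\Psi(g)=\sum_{b\in\mathcal B}\varphi(\langle g,b\rangle).$$
The function $\Psi$ is even, convex and $C^1$, and $\langle g,\nabla\Psi(g)\rangle>0$ for $g\ne0$. Under a linear loss with gradient $g$, where $\|g\|<1$, the mean displacement of the organism is $-\eta\nabla\Psi(g)$.

For $q\neq0$, define the open set
$$O_q=\{g:\ \|g\|<1,\ \langle q,\nabla\Psi(g)\rangle<0\}.$$
It consists of the gradients under which $\langle q,f\rangle$ increases on average.

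### E.1 If $0\in\operatorname{conv}O_q$ for some $q$, the loss diverges

The convex hull is open, so $q$ lies in the cone generated by $O_q$. By Carathéodory's theorem, after rescaling, $q$ is a convex combination of linearly independent vectors $g_j\in O_q$. Let $F^\circ(f)=\max_j\langle g_j,f\rangle$ and $F=\max(0,1+F^\circ)$. Linear independence gives $\min F=0$. Also $F\ge1+\langle q,f\rangle$.

We show that, for the loss $F^\circ$ with $t=1$ and small $p$, $\langle q,f_k\rangle\to\infty$ almost surely. This suffices, for two reasons. First, $F^\circ$ is homogeneous, so the process with tolerance $t$ is $(tf_k)$, and $\Pr[\inf_k\langle q,tf_k\rangle\ge-1/2]\to1$ as $t\to0$. Second, $F$ and $F^\circ$ classify all mutants identically whenever the parent has $F\ge1/2\ge t$.

We use the following strong law. The increments of a Lipschitz function of $f_k$ are dominated by a multiple of the i.i.d. integrable magnitudes. By truncation and the strong law for bounded martingale differences, the sum of the first $T$ increments differs from the sum of their conditional means by $o(T)$ almost surely.

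Let $c=\min_j(-\langle q,\nabla\Psi(g_j)\rangle)>0$, and recall that $a=p\,\mathbb E_\nu S$ and $\eta=a/(2N)$. Let $Z$ be the union over $j\ne l$ of the slabs $|\langle g_j-g_l,f\rangle|\le R$.

For $f\notin Z$, the loss $F^\circ$ is linear on the ball of radius $R/2$ around $f$. So the mean increment of $\langle q,f\rangle$ is at least $\eta c-p\,\mathbb E_\nu[S;S>R/2]$. Fix $R$, independently of $p$, so that this is at least $\eta c/2$. On $Z$ the mean increment is at least $-a$, because silent moves have mean zero.

It remains to bound the time spent in $Z$. Fix $j\neq l$ and let $y=\langle g_j-g_l,f\rangle$. Some generator changes $y$, and $\sqrt{1+y^2}$ is strictly convex. So, for $p\le1/2$, the mean increment of $\sqrt{1+y^2}$ is at least $c'\mathbf 1_{|y|\le R}-2a$, where $c'>0$ does not depend on $p$. The mean increment of $y$ is at most $2a$ in absolute value, so $\limsup|y_T|/T\le2a$.

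The upper density of the visits to this slab is therefore at most $4a/c'=O(p)$. Hence
$$\liminf_{T}\ \langle q,f_T\rangle/T\ge a\big(c/(4N)-O(p)\big),$$
which is positive for small $p$.

### E.2 Otherwise, $\nabla\Psi(g)$ is parallel to $\Gamma g$

Suppose $0\notin\operatorname{conv}O_q$ for every $q\ne0$. Since $O_q$ is open, it lies strictly on one side of some linear hyperplane $L_q$. If $g\in L_q$, then neither $g$ nor $-g$ is in $O_q$. As $\nabla\Psi$ is odd,
$$\langle q,\nabla\Psi(g)\rangle=0\qquad\text{for all }g\in L_q\text{ with }\|g\|<1.\tag5$$

We use the Blaschke–Kakutani theorem in the form given by James (1947):

*A norm $|\cdot|$ on $\mathbb R^d$, $d\ge3$, is Euclidean if for every $q\ne0$ there is a linear hyperplane $L$ such that $|g+sq|\ge|g|$ for all $g\in L$ and $s\in\mathbb R$.*

Choose $\theta>0$ so small that the symmetric convex body $\mathcal E=\{\Psi\le\theta\}$ lies in the open unit ball. By (5) and convexity, $\Psi(g+sq)\ge\theta$ for all $g\in L_q\cap\partial\mathcal E$. So the norm with unit ball $\mathcal E$ satisfies the hypothesis, and $\mathcal E=\{g^\top\Gamma g\le1\}$ for some positive definite $\Gamma$.

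On $\partial\mathcal E$ the nonzero vector $\nabla\Psi(g)$ is parallel to $\Gamma g$, so (5) forces $L_q=(\Gamma q)^\perp$. Now take any $g$ with $\|g\|<1$. Every nonzero $q\perp\Gamma g$ has $g\in L_q$, and hence $q\perp\nabla\Psi(g)$. Thus $\nabla\Psi(g)$ is parallel to $\Gamma g$.

### E.3 A small generating set then forces the exponent

Replace $g$ by $\Gamma^{1/2}g$ and each $b$ by $\Gamma^{-1/2}b$. Then $\Psi$ is radial in a ball around $0$. We take derivatives there in the sense of distributions.

Since $N<d(d+1)/2$, some nonzero symmetric matrix $W$ satisfies $b^\top Wb=0$ for all $b\in\mathcal B$. This $W$ is not a multiple of the identity. The operator $\sum W_{ij}\partial_i\partial_j$ annihilates each $\varphi(\langle g,b\rangle)$, and hence $\Psi$. Because $\Psi$ is radial, the same holds for every orthogonal conjugate of $W$.

The span of these conjugates contains all traceless symmetric matrices. Indeed, swapping two eigenvectors with different eigenvalues and subtracting gives a nonzero multiple of $e_1e_1^\top-e_2e_2^\top$ in the eigenbasis, and the conjugates of that matrix span them.

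The Hessian of $\Psi$ is therefore $\vartheta I$ for a scalar distribution $\vartheta$. For $j\ne i$ we have $\partial_i\vartheta=\partial_j(\partial_i\partial_j\Psi)=0$. So $\Psi$ is a polynomial of degree at most $2$ near $0$.

Fix $b\in\mathcal B$. For each other generator $b'$, differentiate $\Psi$ once in a direction orthogonal to $b'$ but not to $b$. Then differentiate three more times along $b$. The result is $\varphi^{(N+2)}=0$ near $0$, so $\varphi$ is a nonconstant even polynomial there.

If its degree were $n>2$, the top-degree part of $\Psi$ would be a nonzero multiple of $\sum_b\langle g,b\rangle^n$. This sum does not vanish, since $n$ is even. Hence $n=2$, and $H$ is linear near $0$. Equivalently, $\mathbb E_\nu[S;S\ge s]$ is proportional to $1/s$ for all large $s$, so $\nu$ has an inverse-cube density on a half-line. ∎

## F Proof of Proposition 6

By dominated convergence, $\mathbb E\min(h^2,2|h|)=o(t)$. Summing (3) shows that, for every $q\in Q$, the long-run average of $\mathbb E\langle u(w_k),w_k-q\rangle$ is at most $o(1)$. The same holds for each coordinate separately.

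(a) Let $F_z(w)=zw_1$, with $z$ uniform on the four entries of the vector $g$ in (4). Then $F(w)=\delta w_1/12$, whereas $u_1=\mathbb EH(z)\le-\delta/12$. Taking $q_1=1$ shows that the average of $\mathbb E(1-w_1)$ is $o(1)$. The excess loss at $w_1=1$ is $\delta/6$.

(b) Let $F(w)=\max_iw_i-\frac2N\sum_iw_i$. All slopes are at least $-2/N$, so $u_i\ge-H(2/N)$ for every $i$. A maximal coordinate has $\Delta_i(s)\ge s/2$ and $\Delta_i(-s)\le2s/N$ for $s>0$, so it satisfies $u_i\ge\frac12\big(H(1/2)-H(2/N)\big)$. Therefore
$$\langle u,w+\mathbf 1\rangle\ge\big(\tfrac12H(1/2)-NH(2/N)\big)\max_i(w_i+1).$$
The coefficient is positive by hypothesis. Taking $q=-\mathbf 1$ shows that the average of $\mathbb E\|w_k+\mathbf 1\|_\infty$ is $o(1)$. Finally, $F(-\mathbf 1)=1$ and $F(\mathbf 1)=-1$. ∎
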